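# A short consistency proof for dual estimates of Bermudan option prices with bounded payoff and a reduced number of nested Monte Carlo steps

Claude

*Autonomous unpublished manuscript*

**Summary:** Kohler, Krzyżak and Walk proved the consistency of two dual Monte Carlo estimates of the price of a Bermudan option, for Markovian data, bounded payoffs and bounded, $L_2$-consistent estimates of the continuation values. We derive their theorem from backward induction and two elementary facts: a maximum is a 1-Lipschitz function of each argument, and averaging independent variables reduces the variance. No duality theorem, martingale argument or earlier consistency result is needed. The proof also gives explicit bounds on the mean squared error, and it allows the number of inner samples to tend to infinity arbitrarily slowly.

*AMS subject classification:* Primary 91G60, 60G40; secondary 65C05, 62G08.

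## 1 Introduction

Dual Monte Carlo methods price a Bermudan option by subtracting a penalty from the payoff along simulated paths and averaging the pathwise maxima. Let $X_0,\dots,X_T$ be an $\mathbb R^d$-valued Markov process and let $f_0,\dots,f_T$ be bounded measurable discounted payoff functions. The price $V_0$ is the supremum of $\mathbf E f_\tau(X_\tau)$ over all stopping times $\tau\le T$. The value functions $v_t$ and the continuation values $q_t$ are given by the usual backward induction

$$
v_T=f_T,\qquad q_{t-1}(x)=\mathbf E\{v_t(X_t)\mid X_{t-1}=x\},\qquad v_{t-1}=\max\{f_{t-1},q_{t-1}\} \tag{1.1}
$$

($t=T,\dots,1$), and

$$
V_0=\mathbf E\,v_0(X_0) \tag{1.2}
$$

(cf., e.g., Chapter 8 in Glasserman (2004)).

Rogers (2002) and Haugh and Kogan (2004) showed that $V_0$ is also the minimum of $\mathbf E\max_t(f_t(X_t)-M_t)$ over all martingales $M$ starting at zero, and that the martingale with increments $v_t(X_t)-q_{t-1}(X_{t-1})$ attains it. In practice these increments are often approximated by nested simulation (cf. Andersen and Broadie (2004)). Kohler (2008) proved consistency of a nested estimate built on nonparametric regression.

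Kohler, Krzyżak and Walk (2008), abbreviated KKW below, proposed two cheaper estimates. One replaces the nested simulation by a second regression. The other corrects the first by running the nested simulation on only some of the paths. Their Theorem 1 says that both are consistent if the payoff is bounded, the regression estimates are bounded and $L_2$-consistent, and the sample sizes grow suitably. Its proof applies the duality theorem and the law of large numbers to an auxiliary estimate formed with the optimal martingale, and compares the first estimate with it. The second estimate is then split into three averages, and convergence of the nested one is imported from Theorem 1 in Kohler (2008).

We are not aware of another proof of the complete theorem, but later work contains closely related ideas. The error caused by nested simulation was studied by Chen and Glasserman (2007) and Belomestny, Schoenmakers and Dickmann (2013). Theorem 2.1 in Belomestny, Häfner and Urusov (2018) bounds the mean squared distance of a fully nested estimate from the dual bound induced by a fixed approximation of the value functions, for a deterministic initial state. That bound already requires no relation between the inner and outer sample sizes. Its proof uses the almost sure form of the duality theorem.

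The backward recursion for the pathwise maximum which we use appears in Schoenmakers, Zhang and Huang (2013). Bender, Schweizer and Zhuo (2017) prove pathwise optimality by induction along such a recursion, and Lemma 2.4 in Ye and Wong (2025) uses it to compare two martingales. The first step of our proof is a variant of that lemma, and we claim no novelty for the device.

The contribution of this article is a short route to the whole theorem of KKW. We compare the pathwise recursion, for arbitrary real increments, directly with (1.1). This shows that *each single pathwise maximum*, nested or not, is close to $v_0$ at the starting point of its path. The duality theorem and the imported consistency theorem then become unnecessary. The correction in the second estimate is small term by term, however few terms it has.

Section 2 recalls the estimates, and Section 3 states the result. Section 4 tests its assumptions on an example. The proof, which does not depend on that example, is in Section 5.

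## 2 Definition of the estimates

Let $\mathcal D_n$ denote all the training data. For $t=0,\dots,T-1$ let $\hat q_{n,t}$ and $\tilde q_{n,t}$ be two estimates of $q_t$, jointly measurable in $\mathcal D_n$ and their argument. Here $\tilde q_{n,t}$ is the second regression estimate, written $\hat q_{\bar n,t}$ in KKW. How the two are computed plays no role. Put

$$
\hat v_{n,t}=\max\{f_t,\hat q_{n,t}\}\quad(t<T),\qquad \hat v_{n,T}=f_T .
$$

Fix integers $1\le\bar N_n\le N_n$ and $K_n\ge1$. Let $(X_{t,j})_{t=0,\dots,T}$, $j=1,\dots,N_n$, be independent copies of the Markov process, independent of $\mathcal D_n$. For $j\le \bar N_n$ and $t\ge1$ we also draw inner samples $X^{(1)}_{t,j},\dots,X^{(K_n)}_{t,j}$. Given $(\mathcal D_n,X_{t-1,j})$, they are i.i.d. according to the transition law of the process from the state $X_{t-1,j}$ at time $t-1$. In particular, each of them is distributed as $X_t$ and is independent of $\mathcal D_n$.

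The regression-based and the nested increments are

$$
\hat\Delta_{t,j}=\hat v_{n,t}(X_{t,j})-\tilde q_{n,t-1}(X_{t-1,j}),\qquad
\bar\Delta_{t,j}=\hat v_{n,t}(X_{t,j})-\frac1{K_n}\sum_{k=1}^{K_n}\hat v_{n,t}(X^{(k)}_{t,j}).
$$

They lead to the pathwise maxima

$$
\hat U_j=\max_{t=0,\dots,T}\Big(f_t(X_{t,j})-\sum_{s=1}^t\hat\Delta_{s,j}\Big),\qquad
\bar U_j=\max_{t=0,\dots,T}\Big(f_t(X_{t,j})-\sum_{s=1}^t\bar\Delta_{s,j}\Big).
$$

The two price estimates, (2.5) and (2.7) in KKW, are

$$
\hat V_{1,n}=\frac1{N_n}\sum_{j=1}^{N_n}\hat U_j,\qquad
\hat V_{2,n}=\hat V_{1,n}+\frac1{\bar N_n}\sum_{j=1}^{\bar N_n}\big(\bar U_j-\hat U_j\big). \tag{2.1}
$$

**Remark.** KKW express the terminal condition as $q_T=\hat q_{n,T}=0$. This agrees with ours when $f_T(X_T)\ge0$ a.s., which their identity (1.3) at time $T$ then presupposes. Writing $\hat v_{n,T}=f_T$ covers terminal payoffs of either sign.

## 3 Main theorem

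Write $\|Z\|=(\mathbf E Z^2)^{1/2}$, and measure the regression error by $\delta_n\ge0$, where

$$
\delta_n^2=\max_{t=0,\dots,T-1}\ \max\Big\{\mathbf E\int|\hat q_{n,t}-q_t|^2\,d\mathbf P_{X_t},\ \ \mathbf E\int|\tilde q_{n,t}-q_t|^2\,d\mathbf P_{X_t}\Big\}.
$$

**Theorem 1** *In the setting of Section 2, suppose that all $f_t$, $\hat q_{n,t}$ and $\tilde q_{n,t}$ take values in $[-L,L]$. Then*

$$
\|\hat V_{1,n}-V_0\|\le 2T\delta_n+\frac L{\sqrt{N_n}},\qquad
\|\hat V_{2,n}-V_0\|\le 6T\delta_n+\frac L{\sqrt{N_n}}+\frac{TL}{\sqrt{K_n}}. \tag{3.1}
$$

*Suppose in addition that $N_n\to\infty$, $K_n\to\infty$ and, for $t=0,\dots,T-1$,*

$$
\int|\hat q_{n,t}-q_t|^2\,d\mathbf P_{X_t}\to0\quad\text{in probability}, \tag{3.2}
$$

$$
\int|\tilde q_{n,t}-q_t|^2\,d\mathbf P_{X_t}\to0\quad\text{in probability}. \tag{3.3}
$$

*Then $\hat V_{1,n}\to V_0$ and $\hat V_{2,n}\to V_0$ in $L_2$, and hence in probability.*

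This contains Theorem 1 in KKW. There it is assumed that $N_n\to\infty$, $\bar N_n\to\infty$ and $K_n/\log\bar N_n\to\infty$, which forces $K_n\to\infty$. Their assumption on the regression estimates is stated once and applied to both families (see (5.2) and (5.3) in their proof). We have written it out for each family.

Under their conditions on the sample sizes, the second price estimate does not need (3.3) at all.

**Corollary 2** *In the setting of Section 2, suppose that all $f_t$, $\hat q_{n,t}$ and $\tilde q_{n,t}$ take values in $[-L,L]$, that (3.2) holds, and that $\bar N_n\to\infty$ and $K_n\to\infty$. Then $\hat V_{2,n}\to V_0$ in $L_2$.*

**Proof.** The average $A_n=\bar N_n^{-1}\sum_{j\le\bar N_n}\bar U_j$ is the second estimate in (2.1) for the choice $N_n=\bar N_n$, $\tilde q_{n,t}=\hat q_{n,t}$. So $A_n\to V_0$ in $L_2$ by Theorem 1. For the given $N_n$ and $\tilde q_{n,t}$, the remainder $\hat V_{2,n}-A_n$ is the difference of two averages of the $\hat U_j$, each with at least $\bar N_n$ terms. Given $\mathcal D_n$, the $\hat U_j$ are i.i.d. and bounded by $(2T+1)L$. Comparing both averages with $\mathbf E\{\hat U_1\mid\mathcal D_n\}$ gives $\|\hat V_{2,n}-A_n\|\le2(2T+1)L/\sqrt{\bar N_n}\to0$. $\square$

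## 4 Application to a one-period example

We show that neither $K_n\to\infty$ nor (3.3) can be deleted from Theorem 1. Let $T=1$ and $X_0=0$, and let $X_1=\pm1$ with probability $1/2$ each. Take $f_0=1$, $f_1=2\cdot\mathbf 1_{(0,\infty)}$ and $\hat q_{n,0}=1$. Then $q_0(0)=V_0=1$ and

$$
\hat U_j=\max\{1,\tilde q_{n,0}(0)\},\qquad \bar U_j=1+\frac{\max\{0,S_j\}}{K_n},\qquad\text{where } S_j=\sum_{k=1}^{K_n}X_{1,j}^{(k)}.
$$

The inconsistent choice $\tilde q_{n,0}=2$ gives $\hat V_{1,n}=2\neq V_0$ for all $n$.

Now take $\tilde q_{n,0}=1$, so that $\delta_n=0$. Since $\mathbf ES_1^2=K_n$ and $\mathbf ES_1^4\le3K_n^2$, Hölder's inequality gives $\mathbf E|S_1|\ge(\mathbf ES_1^2)^{3/2}(\mathbf ES_1^4)^{-1/2}\ge\sqrt{K_n/3}$. By symmetry,

$$
\mathbf E\hat V_{2,n}-V_0=\frac{\mathbf E|S_1|}{2K_n}\ge\frac1{\sqrt{12K_n}}.
$$

Thus the order $K_n^{-1/2}$ in (3.1) cannot be improved in general. As the $\hat V_{2,n}$ are uniformly bounded, they converge to $V_0$ in probability in this example only if $K_n\to\infty$.

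## 5 Proof of Theorem 1

We use two facts. For real numbers $a,b,c$,

$$
|\max\{a,b\}-\max\{a,c\}|\le|b-c|. \tag{5.1}
$$

If $Z_1,\dots,Z_m$ are bounded in absolute value by $L$ and are i.i.d. given a $\sigma$-field $\mathcal G$, then their average has conditional variance at most $L^2/m$, so

$$
\Big\|\frac1m\sum_{k=1}^mZ_k-\mathbf E\{Z_1\mid\mathcal G\}\Big\|\le\frac L{\sqrt m}. \tag{5.2}
$$

Note that $|v_t|\le L$ by (1.1), and put $\Delta^*_{t,j}=v_t(X_{t,j})-q_{t-1}(X_{t-1,j})$.

*The first step is deterministic.* We claim that for every path $j$ and all real numbers $\Delta_1,\dots,\Delta_T$,

$$
\Big|\max_{t=0,\dots,T}\Big(f_t(X_{t,j})-\sum_{s=1}^t\Delta_s\Big)-v_0(X_{0,j})\Big|\le\sum_{t=1}^T|\Delta_t-\Delta^*_{t,j}|. \tag{5.3}
$$

Let $u_t=\max_{r=t,\dots,T}\big(f_r(X_{r,j})-\sum_{s=t+1}^r\Delta_s\big)$. Then $u_{t-1}=\max\{f_{t-1}(X_{t-1,j}),\,u_t-\Delta_t\}$, so (1.1) and (5.1) give

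$$
|u_{t-1}-v_{t-1}(X_{t-1,j})|\le|u_t-\Delta_t-q_{t-1}(X_{t-1,j})|\le|u_t-v_t(X_{t,j})|+|\Delta_t-\Delta^*_{t,j}|.
$$

Since $u_T=v_T(X_{T,j})$, iterating this inequality proves (5.3).

*The second step bounds the errors of the increments:*

$$
\|\hat\Delta_{t,j}-\Delta^*_{t,j}\|\le2\delta_n,\qquad \|\bar\Delta_{t,j}-\Delta^*_{t,j}\|\le2\delta_n+\frac L{\sqrt{K_n}}. \tag{5.4}
$$

With $e_t=\hat v_{n,t}-v_t$ we have

$$
\begin{aligned}
\hat\Delta_{t,j}-\Delta^*_{t,j}&=e_t(X_{t,j})-(\tilde q_{n,t-1}-q_{t-1})(X_{t-1,j}),\\
\bar\Delta_{t,j}-\Delta^*_{t,j}&=e_t(X_{t,j})-\frac1{K_n}\sum_{k=1}^{K_n}e_t(X^{(k)}_{t,j})-\Big[\frac1{K_n}\sum_{k=1}^{K_n}v_t(X^{(k)}_{t,j})-q_{t-1}(X_{t-1,j})\Big].
\end{aligned}
$$

Here $e_T=0$, and $|e_t|\le|\hat q_{n,t}-q_t|$ for $t<T$ by (5.1). Each evaluation point is independent of $\mathcal D_n$ and has the law of the process at the corresponding time. By Fubini's theorem and the triangle inequality, the first two terms on each right-hand side therefore have norm at most $\delta_n$ each. The term in square brackets has norm at most $L/\sqrt{K_n}$, by (1.1) and (5.2) with $\mathcal G=\sigma(X_{t-1,j})$. This proves (5.4).

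*The third step averages over the paths.* Combining (5.3) and (5.4) gives

$$
\|\hat U_j-v_0(X_{0,j})\|\le2T\delta_n,\qquad \|\bar U_j-v_0(X_{0,j})\|\le2T\delta_n+\frac{TL}{\sqrt{K_n}}.
$$

By the triangle inequality, (1.2), and (5.2) with trivial $\mathcal G$,

$$
\|\hat V_{1,n}-V_0\|\le2T\delta_n+\Big\|\frac1{N_n}\sum_{j=1}^{N_n}v_0(X_{0,j})-V_0\Big\|\le2T\delta_n+\frac L{\sqrt{N_n}}.
$$

Moreover,

$$
\|\hat V_{2,n}-\hat V_{1,n}\|\le\max_{j\le\bar N_n}\|\bar U_j-\hat U_j\|\le4T\delta_n+\frac{TL}{\sqrt{K_n}}.
$$

These two inequalities give (3.1). Finally, the integrals in (3.2) and (3.3) are at most $4L^2$, so their convergence in probability implies $\delta_n\to0$. If also $N_n\to\infty$ and $K_n\to\infty$, both bounds in (3.1) tend to zero. $\square$

## References

Andersen, L. and Broadie, M. (2004). Primal-dual simulation algorithm for pricing multidimensional American options. *Management Science* 50, 1222–1234.

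Belomestny, D., Häfner, S. and Urusov, M. (2018). Regression-based complexity reduction of the nested Monte Carlo methods. *SIAM Journal on Financial Mathematics* 9. arXiv:1611.06344.

Belomestny, D., Schoenmakers, J. and Dickmann, F. (2013). Multilevel dual approach for pricing American style derivatives. *Finance and Stochastics* 17, 717–742.

Bender, C., Schweizer, N. and Zhuo, J. (2017). A primal-dual algorithm for BSDEs. *Mathematical Finance* 27. arXiv:1310.3694.

Chen, N. and Glasserman, P. (2007). Additive and multiplicative duals for American option pricing. *Finance and Stochastics* 11, 153–179.

Glasserman, P. (2004). *Monte Carlo Methods in Financial Engineering.* Springer, New York.

Haugh, M. and Kogan, L. (2004). Pricing American options: a duality approach. *Operations Research* 52, 258–270.

Kohler, M. (2008). Universally consistent upper bounds for Bermudan options based on Monte Carlo and nonparametric regression. Preprint, Technische Universität Darmstadt.

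Kohler, M., Krzyżak, A. and Walk, H. (2008). Upper bounds for Bermudan options on Markovian data using nonparametric regression and a reduced number of nested Monte Carlo steps. *Statistics & Decisions* 26. doi:10.1524/stnd.2008.1014.

Rogers, L. C. G. (2002). Monte Carlo valuation of American options. *Mathematical Finance* 12, 271–286.

Schoenmakers, J., Zhang, J. and Huang, J. (2013). Optimal dual martingales, their analysis, and application to new algorithms for Bermudan products. *SIAM Journal on Financial Mathematics* 4. arXiv:1111.6038.

Ye, J. and Wong, H. Y. (2025). DeepMartingale: duality of the optimal stopping problem with expressivity and high-dimensional hedging. arXiv:2510.13868.
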